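# The sharp residual exponent of a viscosity gradient method with oscillating parameters under a source condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the viscosity iteration of Yang and Zhang when the operator $F$ is the Lipschitz gradient of a convex function, the problem is consistent, and a source condition holds. The step sizes are $\beta_n=n^{-b}$, and the viscosity parameters may vary arbitrarily between $n^{-a}/K$ and $n^{-a}$, where $0<b<a<1$. We prove that $\|Fx_n\|=O(n^{-(a-b)\gamma})$ for every
$$\gamma<\frac34+\frac1{2(1+\sqrt K)}.$$
For $K>1$, every exponent above this threshold fails for some problem in $\ell^2$. For split feasibility problems under the same assumptions, the best exponent is less than $1$ for every $K>1$ and tends to $3/4$ as $K\to\infty$.

*Keywords:* Viscosity approximation, split feasibility problem, source condition, convergence rate, Hilbert space.

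*2020 MSC:* 47J25, 65K10, 90C25.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $t_+=\max\{t,0\}$. A mapping $f:H\to H$ is an $\alpha$-contraction if it is Lipschitz with constant $\alpha<1$. If $P_C$ is the metric projection and $x^+=P_C(x+g)$, then
$$\tfrac12\|x^+-z\|^2\le\tfrac12\|x-z\|^2-\tfrac12\|x^+-x\|^2+\langle g,x^+-z\rangle,\quad\forall z\in C.\tag{1.1}$$

Let $h:H\to\mathbb R$ be convex, with minimum $0$ and $L$-Lipschitz gradient $F$. Then $F$ is inverse strongly monotone, and for all $x,x^+,z\in H$,
$$\|Fx\|^2\le2Lh(x),\qquad\langle Fx,z-x^+\rangle\le h(z)-h(x^+)+\tfrac L2\|x^+-x\|^2.\tag{1.2}$$
We assume that $\Gamma=C\cap F^{-1}(0)\ne\emptyset$. Given a contraction $f$, let $x^*$ be the fixed point of $P_\Gamma f$, and put $v=f(x^*)-x^*$.

The main example is the split feasibility problem of Censor and Elfving [3]; see also [2]. It asks for $x\in C$ with $Ax\in Q$, where $A$ is a bounded linear operator between Hilbert spaces and $Q$ is closed and convex. Here
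$$h(x)=\tfrac12\operatorname{dist}(Ax,Q)^2,\qquad F=A^*(I-P_Q)A.$$

Building on the methods of Halpern [7] and Moudafi [9], Yang and Zhang [14] considered the iteration
$$x_{n+1}=P_C[\alpha_nf(x_n)+(1-\alpha_n)(x_n-\beta_nFx_n)],\quad n\ge1.\tag{1.3}$$
Their strong convergence theorems assume only that $\beta_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n=o(\beta_n)$. Nothing relates consecutive parameters, so the ratio $\alpha_n/\beta_n$ may oscillate freely. Their estimate [14, (2.6)] gives $\|Fx_n\|=O((\alpha_n/\beta_n)^{1/2})$ along a subsequence.

We ask what this freedom costs in the size of the residual. To measure it, we let the parameters of [14, Remark 2.2] oscillate by a factor $K\ge1$:
$$\beta_n=n^{-b},\qquad K^{-1}n^{-a}\le\alpha_n\le n^{-a},\qquad0<b<a<1.\tag{1.4}$$
Write $\varepsilon_n=n^{b-a}$. We work under the source condition
$$\langle v,x-x^*\rangle\le M\sqrt{h(x)},\quad\forall x\in C,\tag{1.5}$$
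for some constant $M$. For the split feasibility problem, (1.5) holds whenever $v\in N_C(x^*)+A^*N_Q(Ax^*)$, where $N$ denotes the normal cone. For linear equations, this is the classical condition $v\in\operatorname{ran}A^*$ of [6].

The natural benchmark is the exponent $1$. Indeed, the regularized solution $x_\varepsilon=P_C[x_\varepsilon-Fx_\varepsilon+\varepsilon(f(x_\varepsilon)-x_\varepsilon)]$ satisfies $h(x_\varepsilon)\le\varepsilon\langle v,x_\varepsilon-x^*\rangle$, so (1.5) gives $\|Fx_\varepsilon\|=O(\varepsilon)$.

Fixed point residuals of the order of the viscosity parameter were obtained by Sabach and Shtern [12] and, recently, by Chen [4]. Their proofs need small differences between consecutive parameters. Cominetti, Peypouquet and Sorin [5] showed that Tikhonov regularized subgradient flows converge with no such restriction. When $C=H$, one can treat the viscosity term as an error in the bound of Bravo, Cominetti and Pavez-Signé [1], which gives the exponent $1/2$.

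One might expect a bounded oscillation to affect only the constant in the rate. We show that it changes the exponent. Under (1.4) and (1.5), for $K>1$, the supremum of the exponents $\gamma$ for which $\|Fx_n\|=O(\varepsilon_n^\gamma)$ always holds is
$$\gamma(K)=\frac34+\frac1{2(1+\sqrt K)}.$$
A loss occurs for every $K>1$ even among split feasibility problems. The phenomenon resembles the dependence of Hölder exponents on the ellipticity ratio for equations with rough coefficients [11]. We know of no earlier result of this kind for viscosity methods.

Several techniques come from elsewhere. The moving comparison point in Lemma 1.1 is that of Zamani and Glineur [15]; our addition is the choice of weights for two functions. Building a problem from a prescribed trajectory, adding new coordinates along it, and letting each part of a chain activate the next are familiar devices in lower bounds [8, 10, 13].

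We need three lemmas. The first gives the upper estimate.

**Lemma 1.1.** *Let $K>1$, $R=(1+\sqrt K)/2$ and $\kappa=(R-1)/(R+1)$. Let $h,q\ge0$ be convex functions on a convex set $Z\subset H$ containing $x_1,\dots,x_{m+1}$. Let $0<\mu_n\le\nu_n\le K\mu_n$ and $T_n=\mu_n+\dots+\mu_m$. Suppose that, for $z\in Z$ and $n\le m$,*
$$\tfrac12\|x_{n+1}-z\|^2\le\tfrac12\|x_n-z\|^2+\mu_n\big(h(z)-h(x_{n+1})+E\big)+\nu_n\big(q(z)-q(x_{n+1})\big).\tag{1.6}$$
*Suppose also that some $z_1\in Z$ satisfies $h(z_1)\le E$, $q(z_1)\le E$ and $\|x_1-z_1\|^2\le ET_1$. Then, with $c_K$ depending only on $K$,*
$$\min_{j\le n\le m}h(x_{n+1})\le c_KE\,(T_1/T_j)^\kappa,\qquad1\le j\le m.$$

*Proof.* We choose weights $\pi_n>0$ and write $U_n=\sum_{i=n}^m\mu_i\pi_i$ and $V_n=\sum_{i=n}^m\nu_i\pi_i$. Put $\pi_n=1$ for $n\ge j$. For $n=j-1,\dots,1$, let $\pi_n$ be the smallest positive number such that
$$\pi_nU_n\ge\pi_{n+1}U_{n+1},\qquad\pi_nV_n\ge\pi_{n+1}V_{n+1}.$$
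Then $\pi_{n+1}/\pi_n=\min\{U_n/U_{n+1},V_n/V_{n+1}\}\ge1$ for $n<j$.

For $0<U\le V\le KU$, define
$$\Phi(U,V)=\log U+\int_1^{V/U}\frac{t-1}{t^2-2t+K}\,dt.$$
The integrand lies between $0$ and $1/t$, so $\log U\le\Phi\le\log(KU)$. We claim that
$$\partial_U\Phi+k\,\partial_V\Phi\le R\min\{1/U,k/V\},\qquad1\le k\le K.$$
The left side is affine in $k$ and the right side is concave, so it suffices to check $k=1$ and $k=K$. With $t=V/U$, both cases reduce to $(K-1)t/(t^2-2t+K)\le R$. This follows from $t^2+K\ge2t\sqrt K$.

Integrating along a segment gives
$$\Phi(U_n,V_n)-\Phi(U_{n+1},V_{n+1})\le R\log(\pi_{n+1}/\pi_n),\qquad n<j.$$
Hence $\pi_n^RU_n\le KT_j$. Since $U_n\ge\pi_nT_n$, we get $\pi_n^2\le(KT_j/T_n)^{1-\kappa}$, which also holds for $n\ge j$. Therefore
$$S:=\sum_{n=1}^m\mu_n\pi_n^2\le\kappa^{-1}(KT_j)^{1-\kappa}T_1^\kappa.$$

Define $z_n\in Z$ by $\pi_{n+1}z_{n+1}=\pi_nz_n+(\pi_{n+1}-\pi_n)x_{n+1}$. Then $\pi_{n+1}(x_{n+1}-z_{n+1})=\pi_n(x_{n+1}-z_n)$. Take $z=z_n$ in (1.6), multiply by $\pi_n^2$ and sum. The squared distances telescope, and Jensen's inequality for $h(z_n)$ and $q(z_n)$ gives
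$$\begin{aligned}&\sum_{n=1}^m\big[(\pi_nU_n-\pi_{n+1}U_{n+1})h(x_{n+1})+(\pi_nV_n-\pi_{n+1}V_{n+1})q(x_{n+1})\big]\\&\qquad\le E\big(\tfrac12\pi_1^2T_1+\pi_1U_1+\pi_1V_1+S\big)\le(K+3)ES.\end{aligned}$$
All terms on the left are nonnegative, and the coefficient of $h(x_{n+1})$ is $\mu_n$ for $n\ge j$. Dividing by $T_j$ proves the lemma. □

The other two lemmas are used for the counterexamples.

**Lemma 1.2.** *Let $R>1$, $\kappa=(R-1)/(R+1)$ and $\rho(t)=(1-t)^{-\kappa}$. For $0<T<1$ and $\omega>0$, there is a $C^1$ curve $X$ in a Hilbert space, defined on $[0,T]$, such that $X(0)=0$, $\|X\|\le2$ and*
$$\langle\dot X(t),X(t)-X(t')\rangle\le\omega+\begin{cases}\rho(t')-\rho(t)/R,&t'\le t,\\0,&t'\ge t.\end{cases}\tag{1.7}$$

*Proof.* Put $\mu=(1+\kappa)/2$ and $\nu=(1-\kappa)/2$, so that $\nu/\mu=1/R$. The function $g(u)=e^{-\mu|u|}-R^{-1}e^{-\nu|u|}$ is positive definite, since its Fourier transform is
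$$\frac2\mu\Big(\frac{\mu^2}{\mu^2+\xi^2}-\frac{\nu^2}{\nu^2+\xi^2}\Big)\ge0.$$
Thus there is a continuous curve $Z_t$, $0\le t<1$, in the unit ball of a Hilbert space with
$$\langle Z_t,Z_{t'}\rangle=(1-t)^\nu(1-t')^\nu\,g\Big(\log\frac{1-t}{1-t'}\Big).$$
Differentiation gives
$$d(t,t'):=\tfrac12\partial_t\|Z_t-Z_{t'}\|^2=\begin{cases}\rho(t')-\rho(t)/R,&t'<t,\\-\kappa\rho(t)\big(\frac1R+\frac{1-t'}{1-t}\big),&t'>t.\end{cases}$$
On compact sets, therefore, $d(t,t')=(1-1/R)\rho(t)\operatorname{sgn}(t-t')+O(|t-t'|)$.

Let $X(t)=\eta^{-1}\int_0^\eta(Z_{t+u}-Z_u)\,du$, and let $\bar d(t,t')$ be the mean of $d$ over $[t,t+\eta]\times[t',t'+\eta]$. By polarization, the left side of (1.7) equals $\bar d(t,t')-\bar d(t,t)$. If $|t-t'|\ge\eta$, then $\bar d=d+O(\eta)$. Otherwise $\bar d=\varsigma(1-1/R)\rho(t)+O(\eta)$, where $\varsigma\in[-1,1]$ has the sign of $t-t'$. In particular, $\bar d(t,t)=O(\eta)$. So (1.7) holds for small $\eta$. □

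Now let $K>1$ and $\zeta=K^{1/3}$. We treat two cases together.

* **(H)** $\phi(s)=s^2/2$ for $|s|\le1$, $\phi(s)=|s|-1/2$ otherwise, and $R_0=(1+\sqrt K)/2$.
* **(Q)** $\phi(s)=s^2/2$, and $R_0=\zeta(\zeta+1)/(3\zeta-1)$.

In both cases $R_0>1$. For $P=(s,p)\in\mathbb R^2$, put $\psi_k(P)=\phi(s)+kp$. The next lemma gives an approximate gradient trajectory along which $\psi_k$ grows when $k$ is switched between $1$ and $K$.

**Lemma 1.3.** *Let $1<R<R_0$ and $\kappa=(R-1)/(R+1)$. There are constants $B\ge2$ and $c\in(0,1)$ with the following property. Let $0<\theta<1/2$ and $0<\omega<1$, and put $T=1-\theta$ and $\ell=c\,\theta^{(1-\kappa)/2}$. Then there exist a Euclidean space $Y$, a unit vector $e\in Y$, a compact convex set*
$$D\subset[0,\infty)^2\times\{y\in Y:\|y\|\le4\},$$
*a point $(P_0,y_0)\in D$, and functions $(P(t),y(t))\in D$ and $k(t)\in\{1,K\}$ on $[0,T]$, such that:*

(a) *$[0,T]$ splits into finitely many nondegenerate intervals on which $k$, $P$ and $\dot y$ are constant, and the norms of $y(0)-y_0$ and of the jumps of $y$ add up to at most $\omega$;*

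(b) *$(0,B,0)\in D$, and $c(B-p)\le\sqrt{\phi(s)}$ for $(s,p,y)\in D$;*

(c) *$\psi_K(P)\ge\psi_K(P_0)+c\|y-y_0\|$ for $(P,y)\in D$;*

(d) *$\psi_{k(t)}(P)\ge\psi_{k(t)}(P(t))-\langle\dot y(t),y-y(t)\rangle-\omega$ for $(P,y)\in D$ and $t\in[0,T]$;*

(e) *$\langle e,y_0\rangle=0$, $\langle e,y(t)\rangle=\ell\theta^{-1}(t-1+2\theta)_+$, and $\psi_K(P(T))\le B\theta^{-\kappa}$.*

*Proof.* It suffices to take $\omega<1/4$ and obtain errors $4\omega$ in (a) and (d).

*Step 1: two families of points.* Put $k_1=1$ and $k_2=K$. For $\rho>0$, define points $P_i=P_i(\rho)$, weights with $\pi_1+\pi_2=1$, and a constant $c_0$ as follows, where $\bar k=\pi_1+K\pi_2$ and $s=\sqrt{\rho/\bar k}$:
$$\begin{array}{lllll}\text{(H)}&\pi_1/\pi_2=\sqrt K,&P_1=(1,\rho/\sqrt K),&P_2=(1+\rho,0),&c_0=1;\\\text{(Q)}&\pi_1/\pi_2=\zeta^2,&P_1=(s,(1-1/\zeta)s^2),&P_2=(\zeta s,0),&c_0=0.\end{array}$$
Let $N_i=\nabla\psi_{k_i}(P_i)$. The mean $\bar N=\pi_1N_1+\pi_2N_2$ is $(1,\sqrt K)$ in case (H) and $\bar k(s/\zeta,1)$ in case (Q). Substitution gives, for $i,i'\in\{1,2\}$,
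$$\langle N_i,P_{i'}-P_i\rangle\ge0,\qquad\langle\bar N,P_{i'}\rangle=c_0+\rho,\qquad\sum_i\pi_i\langle N_i,P_i\rangle=c_0+\frac\rho{R_0}.\tag{1.8}$$
All coordinates of $P_i$ and $N_i$ are nonnegative and nondecreasing in $\rho$.

Put $\delta=\frac12(1/R-1/R_0)$, $P_0=P_2(1-\delta)$ and $N_0=N_2(1-\delta)$. Choose $B\ge2$ so that $B>\langle N_0,P_0\rangle$ and $\psi_K(P_i(\rho))\le B\rho$ for $\rho\ge1$. We require $c^2\le\delta/2$. Two further restrictions on $c$, independent of $\theta$ and $\omega$, appear in Step 4.

*Step 2: a polygon.* Take $X$ from Lemma 1.2, and add to it $\ell\theta^{-1}(t-1+2\theta)_+e$, where $e$ is a new orthogonal unit vector. This does not increase the left side of (1.7) for $t'\ge t$, and increases it by at most $\delta\rho(t)$ for $t'\le t$.

Take a partition $0=t_0<\dots<t_J=T$ containing $1-2\theta$. Let $\tilde X$ be the polygonal interpolant of the new curve, with slope $v_j$ on $I_j=[t_{j-1},t_j]$. Put $I_0=\{0\}$ and $\rho_j=\rho(t_j)$. If the partition is fine enough, then for $j\ge1$, $t\in I_j$ and $t'\in I_{j'}$,
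$$\langle v_j,\tilde X(t)-\tilde X(t')\rangle\le2\omega+(\rho_{j'}-\delta-\rho_j/R_0)\mathbf 1_{j'<j}.\tag{1.9}$$

Let $P_{ji}=P_i(\rho_j)$ and $N_{ji}=N_i(\rho_j)$ for $j\ge1$, and let $P_{01}=(0,B)$ and $P_{02}=P_0$. For $j\ge1$ and an index pair $\sigma=(j',i')$, put
$$\Delta_{ji}^\sigma=\langle N_{ji},P_\sigma-P_{ji}\rangle,\qquad\bar\Delta_j^\sigma=\pi_1\Delta_{j1}^\sigma+\pi_2\Delta_{j2}^\sigma.$$
By (1.8), monotonicity and $B\ge2$,
$$\Delta_{ji}^\sigma\ge0\quad(j'\ge j),\qquad\bar\Delta_j^\sigma\ge\rho_{j'}-\delta-\rho_j/R_0\quad(j'<j).\tag{1.10}$$

*Step 3: switching.* For $j'<j$, (1.10) controls only a mean over $i$. Additional coordinates will turn it into an inequality for each $i$. Let $Y$ be spanned by $\tilde X$, $e$ and new orthonormal vectors $e_{ji}$, where $0\le j\le J$ and $i=1,2$. For numbers $\eta_j>0$ chosen below, put
$$G_{ji}=\sum_{\sigma=(j',i'),\ j'<j}\eta_{j'}^{-1}(\Delta_{ji}^\sigma-\bar\Delta_j^\sigma)\,e_\sigma.$$
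Then $\pi_1G_{j1}+\pi_2G_{j2}=0$.

Divide $I_j$ into $m_j$ equal periods, and each period into parts of types $1$ and $2$ in the ratio $\pi_1:\pi_2$. On a part of type $i$, set
$$k(t)=k_i,\qquad P(t)=P_{ji},\qquad y(t)=\tilde X(t)+\eta_je_{ji}-W(t),$$
where $W$ is continuous, $W(0)=0$ and $\dot W=G_{ji}$. Note that $W$ vanishes at the end of every period.

Choose $\eta_0=\omega/(J+1)$, and then $m_1,\eta_1,m_2,\eta_2,\dots$ in this order. On $I_{j'}$, the vector $W$ lies in the span of the $e_\sigma$ whose first index is less than $j'$. The components of all the $G_{ji}$ in that span are fixed once $\eta_0,\dots,\eta_{j'-1}$ are. So we can take $m_{j'}$ large enough that
$$\|W\|\le\omega\quad\text{and}\quad|\langle G_{ji},W\rangle|\le\omega\quad\text{on }I_{j'},\text{ for all }j,i.$$
Then take $\eta_{j'}=\omega/((J+1)m_{j'})$.

Put $y_0=\eta_0e_{02}$. Let $D$ be the closed convex hull of the path $(P(t),y(t))$ and the two points $(P_{0i},\eta_0e_{0i})$. Finally, translate the $y$-coordinate of all these objects by $-\eta_0e_{01}$.

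*Step 4: verification.* Properties (a) and (e), and the bound $\|y\|\le4$, follow from the construction.

Let $t$ lie in a part of type $i$ of $I_j$. Let $(P_\sigma,y)$, with $\sigma=(j',i')$, be a generating point of $D$ belonging to a time $t'\in I_{j'}$. By (1.9) and (1.10),
$$-\langle\dot y(t),y-y(t)\rangle\le\langle v_j,\tilde X(t)-\tilde X(t')\rangle+(\Delta_{ji}^\sigma-\bar\Delta_j^\sigma)\mathbf 1_{j'<j}+2\omega\le\langle N_{ji},P_\sigma-P_{ji}\rangle+4\omega.$$
The outer expressions are affine in $(P_\sigma,y)$, so the inequality between them extends to $D$. Convexity of $\psi_{k_i}$ gives (d).

At the generating points other than $(P_0,y_0)$, the quantity $\langle N_0,P-P_0\rangle$ has a positive lower bound independent of $\theta$ and $\omega$. For $P=(0,B)$ this follows from the choice of $B$. For $P=P_i(\rho)$ with $\rho\ge1$, (1.8) gives the bound $\langle N_0,P_i(1)-P_i(1-\delta)\rangle>0$. Since $\|y-y_0\|\le8$, convexity gives (c) for small $c$.

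Similarly, all generating points other than $(0,B,0)$ have $s\ge s_0$ for a fixed $s_0>0$. Hence $B-p\le B\min\{1,s/s_0\}$ on $D$. As $\sqrt{2\phi(s)}\ge\min\{1,s\}$, (b) holds for small $c$. □

## 2. Main results

**Theorem 2.1.** *Let $h$ be convex with minimum $0$ and Lipschitz gradient $F$, let $\Gamma\ne\emptyset$, and let $f$ be an $\alpha$-contraction. Assume (1.4) and (1.5). Then every sequence generated by (1.3) satisfies $\|x_n-x^*\|=O(\varepsilon_n^{1/2})$ and*
$$h(x_n)=O(\varepsilon_n^{2\gamma}),\qquad\|Fx_n\|=O(\varepsilon_n^\gamma)\qquad\text{for every }\gamma<\gamma(K).$$

*Proof.* Put $\lambda_n=(1-\alpha_n)\beta_n$, and write $f(x_n)-x_n=v+d_n$. Then
$$\|d_n\|\le2\|x_n-x^*\|,\qquad\langle d_n,x_n-x^*\rangle\le-(1-\alpha)\|x_n-x^*\|^2.$$
For large $n$ we have $L\lambda_n\le1/2$. So (1.1) and (1.2) give, for $z\in C$,
$$\begin{aligned}\tfrac12\|x_{n+1}-z\|^2\le{}&\tfrac12\|x_n-z\|^2-\tfrac14\|x_{n+1}-x_n\|^2\\&+\lambda_n\big(h(z)-h(x_{n+1})\big)+\alpha_n\langle v+d_n,x_{n+1}-z\rangle.\end{aligned}\tag{2.1}$$

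Take $z=x^*$. By (1.5) and Young's inequality, for large $n$,
$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le\big(1-2(1-\alpha)\alpha_n+8\alpha_n^2\big)\|x_n-x^*\|^2+\frac{M^2\alpha_n^2}{2\lambda_n}\\&\le\big(1-(1-\alpha)\alpha_n\big)\|x_n-x^*\|^2+M^2\alpha_n\varepsilon_n.\end{aligned}$$
Since $\varepsilon_{n+1}/\varepsilon_n\ge1-1/n$ and $n\alpha_n\to\infty$, induction gives $\|x_n-x^*\|^2=O(\varepsilon_n)$. Taking $z=x_n$ in (2.1) and using Young's inequality again, we obtain
$$h(x_{n+1})\le h(x_n)+O(\lambda_n\varepsilon_n^2).\tag{2.2}$$

Fix $K'>K$, and choose $\eta\in(0,1)$ with $K/(1-\eta)<K'$. For large $N$, put $\varepsilon=\varepsilon_N$ and consider the indices $N-N^a\le n\le N$. Define
$$\mu_n=\lambda_n-\frac{\eta\alpha_n}\varepsilon,\qquad\nu_n=\frac{K\alpha_n}\varepsilon,\qquad q(x)=\frac1K\Big(\eta h(x)-\varepsilon\langle v,x-x^*\rangle+\frac{M^2\varepsilon^2}{4\eta}\Big).$$
The function $q$ is convex, and it is nonnegative on $C$ by (1.5). On these indices, $1/K\le\alpha_n/(\lambda_n\varepsilon)\le1+o(1)$. Hence $\mu_n\le\nu_n\le K'\mu_n$, $\mu_n\asymp\lambda_n$ and $\sum\mu_n\asymp1/\varepsilon$. Moreover, $\mu_nh+\nu_nq$ and $\lambda_nh-\alpha_n\langle v,\cdot\rangle$ differ by a constant.

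Let $Z$ be the intersection of $C$ with a ball about $x^*$ of radius $O(\sqrt\varepsilon)$ that contains these iterates and $x_{N+1}$. For $z\in Z$ we have $\alpha_n\langle d_n,x_{n+1}-z\rangle=O(\mu_n\varepsilon^2)$. By (2.1), Lemma 1.1 applies after reindexing, with $K'$ in place of $K$, $z_1=x^*$ and $E=O(\varepsilon^2)$.

Let $R$ and $\kappa$ correspond to $K'$, and choose $j$ with $T_j\asymp\tau:=\varepsilon^{-\kappa/(1+\kappa)}$. Lemma 1.1 and (2.2) give
$$h(x_{N+1})=O\big(\varepsilon^2(\varepsilon\tau)^{-\kappa}+\varepsilon^2\tau\big)=O\big(\varepsilon^{3/2+1/(2R)}\big)=O\big(\varepsilon^{2\gamma(K')}\big).$$
Since $K'>K$ is arbitrary, the result follows from (1.2). □

**Corollary 2.2.** *For a consistent split feasibility problem and a contraction $f$ satisfying (1.5), the iteration (1.3) with parameters (1.4) satisfies $\operatorname{dist}(Ax_n,Q)=O(\varepsilon_n^\gamma)$ for every $\gamma<\gamma(K)$.*

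We now show that $\gamma(K)$ cannot be improved in Theorem 2.1. Put
$$\gamma_1(K)=1-\frac{(\zeta-1)^2}{4\zeta(\zeta+1)},\qquad\zeta=K^{1/3}.$$

**Theorem 2.3.** *Let $0<b<a<1$ and $K>1$.*

(i) *Let $\gamma>\gamma(K)$. There are $C$, $h$ and a constant mapping $f$ in $H=\ell^2$ satisfying the assumptions of Theorem 2.1, and parameters $\alpha_n\in\{n^{-a}/K,\,n^{-a}\}$, such that the iteration (1.3) with $x_1=0$ and $\beta_n=n^{-b}$ satisfies*
$$\limsup_{n\to\infty}\varepsilon_n^{-\gamma}\|Fx_n\|=\infty.$$

(ii) *If $\gamma>\gamma_1(K)$, the same conclusion holds for a consistent split feasibility problem satisfying (1.5).*

*Proof.* Use case (H) for (i) and case (Q) for (ii). In both cases the assumption reads $\gamma>\frac34+\frac1{4R_0}$. Choose $R\in(1,R_0)$ with $\gamma>\frac34+\frac1{4R}$, and take $\kappa,B,c$ from Lemma 1.3. Put
$$T_0=\frac{28}c,\qquad c_1=\frac{c^2}{16(B+1)},\qquad G=\frac{c^2\theta^{-\kappa}}{512(B+K)^2},\qquad\vartheta=\frac{c_1\theta}{2(T_0+1)}.$$
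As $\theta,\sigma\downarrow0$,
$$\gamma':=1-\frac{(1-2\sigma)\log G}{2\log(G/\vartheta)}\longrightarrow1-\frac\kappa{2(1+\kappa)}=\frac34+\frac1{4R}.$$
Fix $\theta,\sigma\in(0,1/2)$ so that $G>1$ and $\gamma'<\gamma$. Apply Lemma 1.3 with this $\theta$ and $\omega=\ell^2/1000$.

We first build a finite-dimensional problem whose residual becomes large shortly after a given large index $n_0$, whatever the point $x_{n_0}\in C$ is.

*Step 1: a chain of blocks.* Put
$$\varepsilon=\varepsilon_{n_0}/K,\qquad E_j=\varepsilon^2G^{j-1},\qquad\tau_j=\varepsilon^{\sigma-1}\vartheta^{j-1}.$$
Let $N$ be the largest integer with $(G/\vartheta)^{N-1}\le\varepsilon^{2\sigma-1}$. Then $N=O(\log n_0)$ and $\sqrt{E_N}\asymp\varepsilon^{\gamma'}$. For $j\le N$,
$$\varepsilon\tau_j\le\varepsilon^\sigma,\qquad\frac1{\tau_j}\le\frac{E_j}{\varepsilon^2\tau_j}\le\varepsilon^\sigma.\tag{2.3}$$
Below, $o(1)$ refers to $n_0\to\infty$ and is uniform in $j$.

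The space is the orthogonal sum of $N$ copies of $\mathbb R^3\times Y$. Write its $j$-th block as
$$x^j=\big(\sqrt{E_j}\,s_j,\ \sqrt{E_j}\,w_j,\ \varepsilon^{-1}E_j\,p_j,\ \sqrt{E_j\tau_j}\,y_j\big).$$
Put $\hat P_j=(s_j,\,p_j-w_j+B)$ and $\xi_j=\langle e,y_j\rangle$. Define $C_j$ by $(\hat P_j,y_j)\in D$ together with
$$w_1=0\quad(j=1),\qquad0\le w_j\le B,\ \ p_j\ge0\quad(j\ge2).$$
Let $C=\prod C_j$, a compact convex set containing $0$. With $\mu=4(B+K)/\ell$, put
$$r_j=\big(\mu(\xi_{j-1}-\ell/4)-w_j\big)_+,\qquad h=\sum_{j=1}^NE_j\phi(s_j)+\frac12\sum_{j=2}^NE_jr_j^2.$$
Let $f\equiv u$, where every block of $u$ is $(0,0,-1,0)$.

The function $h$ is convex and $h(0)=0$. Its terms depend on mutually orthogonal sets of coordinates, and $\sqrt{E_j}\,r_j$ is the positive part of an affine function whose gradient has norm $1+o(1)$. So $\nabla h$ is $2$-Lipschitz. In case (Q), $h=\frac12\operatorname{dist}(A\,\cdot,Q)^2$, where $\|A\|^2\le2$ and $Q\ni0$ is a product of points and half-lines. By Lemma 1.3(b),
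$$\langle u,x\rangle\le-\varepsilon p_1\le c^{-1}\sqrt{h(x)},\quad\forall x\in C.\tag{2.4}$$

*Step 2: an inequality for one block.* We shall take $\alpha_n=k_nn^{-a}/K$ with $k_n\in\{1,K\}$. Call $\lambda_n=(1-\alpha_n)\beta_n$ the duration of step $n$. The whole procedure will have duration $O(\tau_1)$, so it takes $o(n_0)$ steps, and $\alpha_n/\lambda_n=(k_n+o(1))\varepsilon$ throughout.

Call block $j$ *active* at step $n$ if $j=1$ or $r_j(x_n)\ge K$. Fix $j<N$. Identify each $z=(P_z,y_z)\in D$ with the point of $C_j$ that has $(\hat P_j,y_j)=z$ and, if $j\ge2$, $w_j=B$. Put
$$\xi_z=\langle e,y_z\rangle,\qquad\delta_n=\lambda_n/\tau_j,\qquad d_n(z)=\|x_n^j-z\|/\sqrt{E_j\tau_j}.$$
We call $\sum\delta_n$ the local time of the block. By (2.3), $\delta_n=o(1)$ and $d_n(z)=\|y_j(x_n)-y_z\|+o(1)\le9$.

We claim that, if block $j$ is active at step $n$, then
$$\tfrac12d_{n+1}(z)^2\le\tfrac12d_n(z)^2+\delta_n\Big[\psi_{k_n}(P_z)-\psi_{k_n}(\hat P_j(x_{n+1}))+\frac{\ell^2}{128\theta}\mathbf 1_{\xi_z>\ell/4}+o(1)\Big].\tag{2.5}$$
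Since $C$ is a product, we may apply (1.1) in block $j$ alone. We use (1.2) for the term $E_j\phi(s_j)$, whose gradient is $1$-Lipschitz, and divide by $E_j\tau_j$. The term $-\alpha_nx_n^j$ contributes $\delta_nO(\varepsilon\tau_j)$. Marking values at $x_{n+1}$ with $+$, we obtain (2.5) with the bracket replaced by
$$\psi_{k_n}(P_z)-\psi_{k_n}(\hat P_j^+)+\big(k_n-r_j(x_n)\big)(B-w_j^+)+G\mu\,r_{j+1}(x_n)(\xi_z-\xi_j^+)+o(1).$$

The term containing $r_j$ is absent for $j=1$ and is nonpositive otherwise. The block moves by $O(\sqrt{E_j})$ in one step, so $\xi_j^+=\xi_j(x_n)+o(1)$. Also $0\le r_{j+1}\le\mu(\xi_j-\ell/4)_+$ on $C$, and $\xi_z\le\ell$ by the construction of $D$. The term containing $r_{j+1}$ is therefore at most
$$\tfrac14G\mu^2(\xi_z-\ell/4)_+^2+o(1)\le\frac{\ell^2}{128\theta}\mathbf 1_{\xi_z>\ell/4}+o(1).$$
This proves (2.5).

*Step 3: the parameters.* For $j=1,\dots,N-1$ in turn, run the following two stages. For the moment, assume that block $j$ is active from the start of its first stage to the end of the procedure.

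In the first stage, put $k_n=K$ until $d_n(z_0)\le\omega$, where $z_0=(P_0,y_0)$, but for local time at most $T_0$. If $d_{n+1}(z_0)>\omega$, then (2.5) and Lemma 1.3(c) give
$$d_n(z_0)^2\ge d_{n+1}(z_0)^2+c\,\delta_nd_{n+1}(z_0).$$
Hence $d_{n+1}(z_0)\le d_n(z_0)-c\,\delta_n/3$. As $d_n\le9$, the target is reached within the allowed time.

In the second stage, let $t_n$ be the local time since the stage began. Put $k_n=k(t_n)$ and $z(t)=(P(t),y(t))$, and stop at the last index with $t_n\le T$. If step $n$ contains no breakpoint of the path, then
$$\tfrac12d_{n+1}(z(t_{n+1}))^2=\tfrac12d_{n+1}(z(t_n))^2-\delta_n\langle\dot y(t_n),y_j(x_{n+1})-y(t_n)\rangle+O(\delta_n^2).$$
Combine this with (2.5) at $z=z(t_n)$. By Lemma 1.3(d), the inner product and the $\psi$-terms together contribute at most $\omega\delta_n$. The steps containing breakpoints are bounded in number and, by Lemma 1.3(a), contribute at most $9\omega+o(1)$ in total. The initial distance is at most $2\omega+o(1)$, and the indicator in (2.5) is nonzero for local time at most $\theta$. Thus, at the end of the stage,
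$$\tfrac12d_n(z(T))^2\le12\omega+\frac{\ell^2}{128}+o(1)\le\frac{\ell^2}{32}.$$

Afterwards, whatever the values $k_n\in\{1,K\}$ are, the bracket in (2.5) at $z=z(T)$ is at most $(B+1)\theta^{-\kappa}$, by Lemma 1.3(e). For a further local time $c_1\theta$ we therefore have
$$\tfrac12d_n(z(T))^2\le\frac{\ell^2}{32}+\frac{\ell^2}{16}<\frac{\ell^2}8.$$
During this time $\xi_j\ge\ell/2$, so $r_{j+1}\ge K$ and block $j+1$ is active. All later stages together have duration at most
$$(T_0+1)\sum_{i>j}\tau_i\le2(T_0+1)\vartheta\tau_j=c_1\theta\tau_j.$$
So block $j+1$ stays active to the end of the procedure.

Block $1$ is always active, and induction on $j$ justifies our assumption. At the final index $n=(1+o(1))n_0$ we have $r_N\ge K$. The second coordinate of the last block of $Fx_n$ then gives
$$\|Fx_n\|\ge\sqrt{E_N}\,r_N\ge\sqrt{E_N}\asymp\varepsilon_n^{\gamma'}.\tag{2.6}$$

*Step 4: a single problem.* Choose large starting indices $n_m$, $m\ge1$, with $n_{m+1}>2n_m$. Let $C^{(m)},h_m,u_m$ be the corresponding problems, and put $\chi_m=1/(m\|u_m\|)$. On the Hilbert sum of their spaces, which is isometric to $\ell^2$, define
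$$C=\prod_m\chi_mC^{(m)},\qquad h(x)=\sum_m\chi_m^2h_m(x^{(m)}/\chi_m),\qquad f\equiv u=(\chi_mu_m)_m.$$
Then $h$ is convex, $\nabla h$ is $2$-Lipschitz and $0\in\Gamma$. In case (Q), this is again a split feasibility problem. By (2.4) and the Cauchy–Schwarz inequality,
$$\langle u,x\rangle\le c^{-1}\Big(\sum_m\chi_m^2\Big)^{1/2}\sqrt{h(x)},\quad\forall x\in C.$$
Hence $x^*=0$ and (1.5) holds.

The sequence $x_n^{(m)}/\chi_m$ follows the iteration for the $m$-th problem. Starting at each $n_m$, choose the parameters as in Step 3 for that problem. Put $\alpha_n=n^{-a}$ at all other indices. Since $1/\chi_m=O((\log n_m)^{3/2})$ and $\gamma'<\gamma$, the conclusion follows from (2.6). □

Since $\|Fx\|\le\|A\|\operatorname{dist}(Ax,Q)$, Corollary 2.2 and Theorem 2.3(ii) give the following.

**Corollary 2.4.** *Let $0<b<a<1$ and $K>1$. Let $\gamma_{\rm SFP}(K)$ be the supremum of the exponents $\gamma$ such that $\operatorname{dist}(Ax_n,Q)=O(\varepsilon_n^\gamma)$ whenever the assumptions of Corollary 2.2 hold. Then*
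$$\tfrac34<\gamma(K)\le\gamma_{\rm SFP}(K)\le\gamma_1(K)<1,\qquad\lim_{K\to\infty}\gamma_{\rm SFP}(K)=\tfrac34.$$
*In particular, $3/4$ is the largest exponent valid for all $K$.*

*Remark 2.5.* Theorems 2.1 and 2.3(i) determine the critical exponent for gradient operators, but do not decide whether the estimate holds at $\gamma=\gamma(K)$ itself. For split feasibility problems and a fixed $K$, we obtain only the two bounds of Corollary 2.4. The counterexamples are infinite-dimensional, and we make no claim of sharpness in a fixed finite dimension.
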